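# Inverse Reinforcement Learning from Biased Demonstrators: Recovering the Reward from Tight Suboptimality Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Feasible-set inverse reinforcement learning (IRL) turns each demonstrator's declared suboptimality level into a constraint on the reward. If all levels are positive, the resulting set contains a negative multiple of the true reward, however much data is collected. We show that the true reward can nevertheless be singled out. Every demonstrator may have its own unknown, adversarially chosen bias, provided that its policy carries some independent noise.

Our main tool is a certificate: any feasible reward that makes $\tilde O(|S||A|)$ constraints nearly tight is nearly parallel to the true reward, modulo shaping. For satisficing demonstrators, this gives recovery even when most declared levels are loose. When all levels are demanding, one singular vector and two linear programs suffice.

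For MDPs with bounded horizon, action set and state-visitation ratios, we determine the minimax suboptimality attainable from polynomially many demonstrators that are all far from optimal. With $K$ demonstrators, it is constant for $K\lesssim |S|/\log|S|$ and equals $|S|^{1/2+o(1)}/K$ for $K\ge|S|^{1+o(1)}$. Under a constant action gap, $|S|^{1+o(1)}$ demonstrators yield an exactly optimal policy.

## 1 Introduction

IRL is most useful when it can do better than the people it learns from. This requires separating what demonstrators want from the mistakes they make. Likelihood methods postulate the form of the mistakes [2, 3], and ranking methods rely on comparisons [4]. Without some such input, the separation is impossible [5].

Kim, Deshmukh, Vlassis and Zhang [1] study a different input. Each of $K$ demonstrators declares an upper bound $\epsilon^k$ on its suboptimality, and the learner keeps the rewards consistent with all the declarations. They ask whether a reward with the correct optimal policy can be recovered when no demonstrator is optimal. One of their guarantees needs a nearly optimal mixture of demonstrators. The other assumes that every bad reward is exposed by some demonstrator, and does not bound the number required.

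There is also a basic obstacle. If the true reward $r$ has values in $[0,1]$ and all levels are at least $\epsilon$, then $-\epsilon r$ satisfies every constraint. Feasibility alone cannot distinguish the best policy from the worst.

We answer the question by examining how tightly the constraints are satisfied. In our model, each demonstrator has a *habit*: an unknown policy of its own, with independent noise in the log-odds. Its selection and its declared level may depend on its true performance in any way that keeps the declaration valid. We see one policy per demonstrator, so the habits cannot be estimated. However, noise blurs the data in every direction that leaves performance unchanged. The observed occupancies can therefore have a sharp edge only in the direction of the true reward.

This leads to three results.

- **A certificate** (Theorem 3.3). Simultaneously for all feasible rewards, the angle to the line of the true reward is bounded by an observable average of constraint slacks.
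- **Recovery with loose levels** (Theorem 3.4). A satisficer follows its habit conditioned on meeting its level. Suppose an unknown set of $K_0$ habits meet their levels with probability at most $e^{-\ell}$. Then the tightest feasible reward has error of order $|S||A|/(K_0\sqrt\ell)$, up to logarithms and a condition number.
- **A polynomial-time minimax algorithm** (Theorems 3.5 and 3.7). When all levels are demanding, this rate is attained efficiently, and we prove a nearly matching lower bound.

**Related work.** Feasible reward sets go back to [6, 7]. Poiani et al. [8] add suboptimal demonstrators to an optimal one, and [1] removes the optimal one. Shah et al. [9] learn biases using tasks with known rewards or near-optimality. Recent statistical guarantees concern entropy-regularized IRL [10], optimal demonstrations [11], or competing with the demonstrator [12]. Satisficing is due to Simon [13] and is used for imitation in [14]. We know of no earlier finite-sample guarantee that recovers the reward from far-from-optimal demonstrators with individual adversarial biases. Appendix A discusses truncated statistics and the origins of our tools.

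**Organization of the paper.** Section 2 fixes notation. Section 3.1 defines the model, Section 3.2 proves identification, and Section 3.3 gives the algorithm and the minimax rate. Proofs are in Appendices B–G.

## 2 Preliminaries

The letters $c,C$ denote positive absolute constants, and $c_L,C_L$ denote positive constants depending only on $L$. Their values may change between occurrences.

### 2.1 Discounted MDPs and rewards modulo shaping

Fix a known finite MDP $(S,A,P,\mu_0,\gamma)$ with $|A|\ge2$ and $\mu_0>0$, and put $H=1/(1-\gamma)$. With $M(s',(s,a))=\mathbf 1\{s'=s\}-\gamma P(s'|s,a)$, the normalized occupancy measures form the polytope
$$\Phi=\{d\ge0: Md=(1-\gamma)\mu_0\}.$$
We write $d(s)=\sum_a d(s,a)$, $d_{\max}=\max_{d\in\Phi}\|d\|_\infty$ and
$$\operatorname{SubOpt}(u,d)=\max_{\tilde d\in\Phi}u^\top(\tilde d-d).$$
The performance difference identity [15] states that
$$u^\top d^{\pi'}-u^\top d^\pi=\sum_{s,a}d^{\pi'}(s,a)\operatorname{Adv}^\pi_u(s,a),\tag{1}$$
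where $\operatorname{Adv}^\pi_u=Q^\pi_u-v^\pi_u$.

Let $V=\ker M$, which has dimension $n=|S|(|A|-1)$. Its orthogonal complement consists of the shaping rewards $M^\top v$, which are constant on $\Phi$. Let $\Pi$ be the orthogonal projection onto $V$, and define
$$\|u\|=\|\Pi u\|_2,\qquad \bar u=\Pi u/\|u\|.$$
The true reward is $r$, with $\|r\|>0$. Our target is $\bar r$, which determines the ordering of all policies. We write $u^\perp=\Pi u-(u^\top\bar r)\bar r$.

### 2.2 IRL from declared suboptimality levels

As in the theory of [1], the learner observes $\mathcal D=\{(d^k,\epsilon^k)\}_{k=1}^K$. The feasible reward set is
$$\mathcal R(\mathcal D)=\{u\in\mathbb R^{S\times A}:\operatorname{SubOpt}(u,d^k)\le\epsilon^k\text{ for all }k\}.$$
The set in [1] is its intersection with the simplex, so our certificate also applies there. We call $\epsilon^k-\operatorname{SubOpt}(u,d^k)$ the $k$th *slack* of $u$.

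## 3 IRL from biased demonstrators

### 3.1 Demonstrator model

Fix a reference action $a_0$. A fully supported policy is described by its log-odds $z(s,a)=\log(\pi(a|s)/\pi(a_0|s))$ for $a\ne a_0$. The map $z\mapsto d_z$ is a diffeomorphism from $\mathbb R^n$ onto $\{d\in\Phi:d>0\}$.

**Definition 3.1 (Habit).** Let $L\ge1$. A habit is a product distribution on $\mathbb R^n$ with marginal densities $e^{-\psi_i}$, where $\psi_i\in C^2$, $1\le\psi_i''\le L$, and the minimizer of $\psi_i$ lies in $[-L,L]$.

For example, take any log-odds in $[-L,L]^n$ and add independent Gaussian noise with variances in $[1/L,1]$.

**Assumption 3.2 (Selection on performance).** The occupancies $d^k$ are independent, and $d^k$ has density
$$q^k(d)\propto p^k(d)\,\varphi_k(\operatorname{SubOpt}(r,d)).$$
Here $p^k$ is the occupancy density of a habit $\nu^k$, and $\varphi_k\ge0$ vanishes above $\epsilon^k>0$.

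The habits and the functions $\varphi_k$ are unknown. They and the levels may be chosen by an adversary who knows $r$. Random choices are covered by conditioning. For instance, a level may be produced by evaluating the sampled policy and rounding up.

Selection is *monotone* if every $\varphi_k$ is nonincreasing. Demonstrator $k$ is a *satisficer* if $\varphi_k=\mathbf 1_{[0,\epsilon^k]}$. Its law is then the closest one to its habit, in relative entropy, that meets the level. Its acceptance probability is
$$\alpha_k=\nu^k\{\operatorname{SubOpt}(r,d_z)\le\epsilon^k\}.$$

**Coverage.** Fix $d_{\min}\in(0,1)$. An occupancy is *covered* if all its entries are at least $d_{\min}$, which can be checked from the data. A statement holds "on covered data with probability $1-\delta$" if the event that all $d^k$ are covered and the statement fails has probability at most $\delta$. Put
$$\Gamma=12\Big(H+|A|L\big(L+\log\tfrac2{d_{\min}}\big)\Big),\qquad \rho=\frac{d_{\min}}\Gamma,\qquad \kappa=H\Gamma\frac{d_{\max}}{d_{\min}},$$
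$$\Lambda=1+\log K,\qquad m_0=\lceil(n+7)\log K\rceil,\qquad m=48m_0.$$
Theorems 3.3–3.5 assume $K\ge\max\{2,50m\}$.

### 3.2 Identifying the reward within the feasible set

**Tightness certificate.** Let $W(u)$ be the average of the $m$ smallest slacks of $u$.

**Theorem 3.3.** Under Assumption 3.2, on covered data with probability $1-1/K$, every $u\in\mathcal R(\mathcal D)$ satisfies
$$\|u^\perp\|\le\frac{2\Lambda}{\rho}W(u).\tag{2}$$
If selection is monotone, every such $u$ also satisfies
$$-u^\top\bar r\le\frac{2\sqrt n}{\rho}W(u).\tag{3}$$

Appendix C contains the proof. Inequality (2) identifies the line of the true reward, and (3) rules out the reversed reward. Neither assumes that any declared level is accurate.

**Reward selection.** The certificate suggests choosing the tightest feasible reward:
$$\hat r\in\operatorname*{arg\,min}_{u\in\mathcal R(\mathcal D),\ \|u\|>0}\ W(u)/\|u\|.\tag{4}$$
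If some $m$ levels are accurate to within $\delta$, then $W(r)\le\delta$. The sine of the angle between $\Pi\hat r$ and $\Pi r$ is then at most $2\Lambda\delta/(\rho\|r\|)$. The learner need not know which levels are accurate. Satisficers produce such levels automatically.

**Theorem 3.4.** Suppose all demonstrators are satisficers, and at least $K_0\ge8m$ of them have $\alpha_k\le e^{-\ell}$, where $\ell\ge1$. Let
$$\eta=\frac{C\kappa\,n\log^2K}{K_0\sqrt\ell}.$$
If $\eta\le n^{-1/2}$, then on covered data with probability $1-2/K$, the direction of the estimator (4) is within Euclidean distance $\eta$ of $\bar r$.

Appendix D contains the proof. The remaining $K-K_0$ levels may be arbitrarily loose. No lower bound on $\alpha_k$ is assumed, and at fixed coverage, rarer acceptance improves the rate.

### 3.3 Polynomial-time algorithm with minimax guarantees

**Algorithm.** Problem (4) is not convex, so we work with a linear relaxation. Let $T=\operatorname{span}\{\mathbf 1,(\epsilon^k)_k\}\subseteq\mathbb R^K$. A *candidate* is a pair $f=(u,b)\in V\times T$, with values
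$$f_k=u^\top d^k+b_k.$$
It is *feasible* if all $f_k\ge0$, and $W(f)$ is the average of its $m$ smallest values. The slacks of a reward $u$ are the values of a candidate with first component $\Pi u$.

1. Find a candidate $f^0=(u^0,b^0)$ minimizing $\sum_kf_k^2$ subject to $\|u\|=1$. After eliminating $b$, this is a singular vector computation.
2. For each sign, find an optimal vertex $f^\pm$ of the linear program
$$\min\ \sum_kf_k\quad\text{s.t.}\quad f_k\ge0\ \ \forall k,\qquad u^\top u^0=\pm1.$$
3. Return the first component $\hat u$ of whichever of $f^+,f^-$ has the smaller $W(f)/\|u\|$.

The algorithm does not use $L$, $d_{\min}$ or $\ell$.

**Theorem 3.5.** Suppose all demonstrators are satisficers with $\alpha_k\le e^{-\ell}$, where $\sqrt\ell\ge C\kappa\log^2K$. Let
$$\eta=\frac{C\kappa\,n\log^3K}{K\sqrt\ell}.$$
If $\eta\le n^{-1/2}$, then on covered data with probability $1-2/K$, we have $\|\hat u/\|\hat u\|-\bar r\|_2\le\eta$.

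Appendix E contains the proof.

**Minimax rate.** In the following class, both coverage and the bound on $\alpha_k$ follow from the model.

**Definition 3.6 (Regular instance).** An instance with satisficing demonstrators and habit parameter $L$ is $L$-regular if:

1. $|A|,H\le L$, and $\frac1{L|S|}\le d(s)\le\frac L{|S|}$ for all $s$ and all $d\in\Phi$;
2. $r\in[0,1]^{S\times A}$ and every $\epsilon^k\ge1/L$;
3. every habit misses its level on average: $\mathbb E_{\nu^k}\operatorname{SubOpt}(r,d_z)\ge\epsilon^k+1/L$.

The first condition holds, for example, in nearest-neighbor grid worlds with a uniform start and a fixed discount.

**Theorem 3.7.** Let $|S|\ge C_L$ and $\Xi=\exp(C_L\sqrt{\log|S|})=|S|^{o(1)}$.

**(a)** Suppose $\Xi|S|\le K\le|S|^L$. On every $L$-regular instance, with probability at least $1-3/K$, every demonstrator is at least $1/(2L)$-suboptimal, while every policy $\hat\pi$ optimal for $\hat u$ satisfies
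$$\operatorname{SubOpt}(r,d^{\hat\pi})\le\Xi\,\frac{\sqrt{|S|}}K.$$
The same bound holds for $\|\hat u/\|\hat u\|-\bar r\|_2$. If every suboptimal action has optimal advantage at most $-\Delta$ and also $K\ge\Xi|S|/\Delta$, then $\hat\pi$ is exactly optimal.

**(b)** Suppose $L$ exceeds an absolute constant. For every learner there is an $L$-regular instance on which, with probability at least $1/2$,
$$\operatorname{SubOpt}(r,d^{\hat\pi})\ge\begin{cases}c,&K\le c|S|/\log|S|,\\ c\sqrt{|S|}\big/\big(K\sqrt{\log K}\big),&K\ge|S|.\end{cases}$$

Appendices F and G contain the proof. Within the window $K=|S|^{1\pm o(1)}$, the attainable suboptimality drops from a constant to $|S|^{-1/2+o(1)}$. If the optimal policy is unique, the last claim of (a) produces a reward for which that policy is optimal, as sought in [1].

**Comparison with baselines.** Theorem 3.7 allows all levels to be equal, in which case they provide no ranking. It also allows every demonstrator to favor wrong actions, in which case fitting action frequencies reproduces the bias. The next result shows which features of the data make recovery possible.

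**Proposition 3.8.** For large $|S|$, there is a two-action MDP with the following property. In each setting below, every learner incurs at least the stated suboptimality with probability at least $1/2$, on some instance with $r\in[0,1]^{S\times A}$ and $L=3$.

- **(a)** For $K\ge|S|$ satisficers with $\alpha_k\le e^{-\ell}$, where $1\le\ell\le c|S|$, it is $c|S|/(K\sqrt{\ell\log K})$.
- **(b)** For Boltzmann selection $\varphi_k(x)=e^{-2|S|x}\mathbf 1\{x\le1\}$ with $\epsilon^k=1$, it is $c$ for every $K$.
- **(c)** For satisficers whose true slacks are all at most $3\sqrt{\log K/|S|}$ with probability at least $1-2K^{-3}$, it is $c$ for every $K\ge2$.

Appendix G contains the proof. Part (a) matches the dependence on $n$, $K$ and $\ell$ in Theorems 3.4 and 3.5. Part (b) shows that an unknown bias can completely hide a soft preference for high return, although it cannot hide a hard threshold.

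Part (c) shows that the accuracy required by (2) is essentially necessary. In regular instances, $\rho\|r\|=|S|^{-1/2-o(1)}$, so (2) becomes informative just below slack $|S|^{-1/2}$.

**Remark 3.9 (Unknown levels and features).** If all levels are equal, then $T=\operatorname{span}\{\mathbf 1\}$ and the algorithm never reads their value. More generally, suppose the levels are unknown but constant on each of $g$ known groups, and $\bar r$ lies in a known subspace $U\subseteq V$. Take candidates in $U\times T$, with $T$ spanned by the group indicators. The proof of Theorem 3.5 applies unchanged, with $\dim U+g$ replacing $n$ in the definitions of $m_0$ and $\eta$.

**Limitations.** We assume known dynamics and exact occupancies, as does the theory in [1]. Unlike [1], we also make a probabilistic assumption: policies are fully supported, and their noise precedes selection. The efficient algorithm needs all levels to be demanding, and we do not know how to compute (4) efficiently when most are loose. The constants in Theorem 3.7 are not optimized in $L$.

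## 4 Conclusion

Declared suboptimality levels can identify a reward even when every demonstrator is far from optimal and has an unknown bias. The information lies in the nearly tight constraints. For regular instances with satisficing demonstrators, a nearly linear number of them is necessary and sufficient, and a singular vector followed by two linear programs attains the minimax rate up to a subpolynomial factor.

## A Additional related work

**Truncated and positive-only data.** A satisficer's occupancy is a sample truncated to an unknown halfspace. Estimation under unknown truncation is studied for identically distributed samples from Gaussian or exponential families [16–18]. Smoothed positive-only learning [19] treats general classes, given samples from a reference distribution. Here each observation has its own unknown nonparametric distribution, and no reference sample is available. Combining adversarial choices with noise follows smoothed analysis [20].

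**Origins of the tools.** Learning a reward by minimizing its variance across subjects appears in [21]. Low variability in task-relevant directions is a theme in motor control [22]. Step 2 of our algorithm resembles frontier regression [23], where one-sided errors are known to allow $1/K$ rates [24]. Our translation argument is in the spirit of Mermin–Wagner arguments [25], and the union bound over rays is sample compression [26]. The threshold in Proposition 3.8(c) parallels that of reconstruction attacks [27].

## B Smoothness of occupancy densities

**Lemma B.1.** Let $p$ be the occupancy density of a habit, let $d$ be covered, and let $w\in V$ be a unit vector. For $|y|\le\rho$, we have $d+yw\in\Phi$ and
$$|\partial_w\log p(d)|\le\sqrt n/\rho,\qquad \log p(d+yw)\ge\log p(d)+y\,\partial_w\log p(d)-\tfrac12.$$

*Proof.* For $x\in\mathbb R^{S\times A}$, let $B(x)$ be the matrix with entries $B(x)_{ss'}=\sum_ax(s,a)M(s',(s,a))$. If $d>0$ has policy $\pi$, then $B(d)=\operatorname{diag}(d(s))(I-\gamma P_\pi)$, which has positive determinant.

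Parametrize the positive orthant by $z(s,a)=\log d(s,a)-\log d(s,a_0)$ and $x_s=\log d(s,a_0)$. The map $(z,x)\mapsto d$ has Jacobian $\prod d(s,a)$. The map $(z,x)\mapsto(z,Md)$ has Jacobian $\det B(d)$. Their ratio gives the Jacobian of $d\mapsto(z,Md)$. Since $M$ is linear and constant on $\Phi$, this is a constant multiple of the Jacobian of $d\mapsto z$ on $\Phi$. Hence
$$\log p(d)=\text{const}-\sum_i\psi_i(z_i(d))-\sum_{s,a}\log d(s,a)+\log\det B(d).\tag{5}$$

All entries on the segment in question are at least $d_{\min}/2$. At any point $d$ of that segment, put $\zeta=w/d$ entrywise. Then $\|\zeta\|_2\le2/d_{\min}$ and $\|\zeta\|_1\le\sqrt{2n}\|\zeta\|_2$. We differentiate the three nonconstant terms of (5) along $w$.

For the first term, $z'(s,a)=\zeta(s,a)-\zeta(s,a_0)$ and $z''(s,a)=\zeta(s,a_0)^2-\zeta(s,a)^2$. Also $|\psi_i'|\le L_1:=L(L+\log(2/d_{\min}))$ and $\psi_i''\le L_1$. Its first derivative is therefore at most $|A|L_1\|\zeta\|_1$ in absolute value, and its second derivative is at least $-3|A|L_1\|\zeta\|_2^2$.

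The second term is convex, with first derivative at most $\|\zeta\|_1$ in absolute value.

The first and second derivatives of the third term are $\operatorname{tr}E$ and $-\operatorname{tr}E^2$, where
$$E=\operatorname{diag}(d(s))^{-1}B(w)(I-\gamma P_\pi)^{-1}.$$
Row $s$ of $E$ has $\ell_1$ norm at most $2H\zeta_s$, where $\zeta_s=\max_a|\zeta(s,a)|$. Write $|E_{ss'}|=2H\zeta_sR_{ss'}$ with $R$ substochastic. Then $|\operatorname{tr}E|\le2H\|\zeta\|_1$. Using $2\zeta_s\zeta_{s'}\le\zeta_s^2+\zeta_{s'}^2$,
$$|\operatorname{tr}E^2|\le4H^2\sum_{s,s'}\zeta_s^2R_{ss'}R_{s's}\le4H^2\|\zeta\|_2^2.$$

Adding these bounds gives $|\partial_w\log p|\le\sqrt n/\rho$ and $\partial_w^2\log p\ge-1/\rho^2$ on the segment. Taylor's theorem completes the proof. ∎

Put $h=\rho/\Lambda$. For demonstrator $k$, call $d$ *$w$-good* if it is covered and $\partial_w\log p^k(d)\le\Lambda/\rho$.

**Lemma B.2.** Let $w\in V$ be a unit vector. Suppose that $w\perp\bar r$, or that $w=\bar r$ and selection is monotone. Then $d^k$ is covered but not $w$-good with probability at most $1/K$. At every $w$-good $d$,
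$$p^k(d-yw)\ge p^k(d)/5\qquad(0\le y\le h).$$

*Proof.* Moving along $w$ does not decrease the selection weight. At a covered point that is not good, Lemma B.1 gives
$$q^k(d+\rho w)\ge e^{\Lambda-1/2}q^k(d)\ge Kq^k(d).$$
Integrating over these points proves the first claim. The second follows from Lemma B.1 and $e^{-3/2}>1/5$. ∎

## C Proof of Theorem 3.3

Let $f^\star$ be the candidate with first component $\bar r$ and values
$$\sigma_k=\big(\epsilon^k-\operatorname{SubOpt}(r,d^k)\big)/\|r\|\ge0.$$

**Reduction to rays.** Let $n_F=\dim(V\times T)\le n+2$. Almost surely, the map $f\mapsto(f_k)_k$ is injective. Indeed, choose $\dim T$ coordinates that determine an element of $T$, together with $n$ further coordinates. The corresponding minor is a nonzero polynomial in the vectors $\Pi d^k$, which have a joint density.

Whenever $|I|=n_F-1$ and $\{f:f_k=0\ \forall k\in I\}$ is a line, call its two unit vectors *rays*. There are at most $2K^{n+1}$ rays, and each depends only on the observations in its set $I$.

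Prescribing a weak sign for every $f_k$ defines a pointed polyhedral cone, which is generated by the rays it contains. Thus every candidate is a nonnegative combination of rays whose values have the same weak signs as its own.

**Lemma C.1.** Fix $0<t\le\tau\le h$. On covered data with probability $1-1/K$, every ray $f=(u,b)$ has the following properties, where $\lambda=u^\top\bar r$.

1. If $f$ is feasible, then $W(f)\ge h\|u^\perp\|/2$.
2. If $f$ is feasible and selection is monotone, then $W(f)\ge-\rho\lambda/(2\sqrt n)$.
3. $\sum_k|f_k|\ge Kh\|u^\perp\|/160$.
4. Suppose all demonstrators are satisficers, all $\sigma_k\le\tau$, and $\lambda>0$. Put $g=f/\lambda-f^\star$. For each of the choices $y_k=\min\{(-g_k)_+,\tau\}$ and $y_k=t\mathbf 1\{|g_k|\le t\}$,
$$\sum_ky_k/\tau\le24\,\#\{k:\sigma_k<y_k\}+28m_0.$$

*Proof.* Fix $I$, condition on its observations, and fix one of its rays. The other observations remain independent. For a sum $Z$ of independent $[0,1]$-valued variables, each of the Chernoff bounds
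$$Z\le2\mathbb EZ+m_0,\qquad \mathbb EZ\le2Z+2m_0\tag{6}$$
fails with probability at most $e^{-m_0}$. We apply them to sums over $k\notin I$. The indices in $I$ add at most $m_0$.

*Property 1.* Assume $u^\perp\ne0$, and put $w=u^\perp/\|u^\perp\|$ and $\delta=h\|u^\perp\|$. Translation by $-hw$ preserves true performance and lowers $f_k$ by $\delta$. Lemma B.2 gives
$$\Pr(d^k\text{ covered},\ f_k<\delta)\le5\Pr(f_k<0)+1/K.$$
If no value is negative, (6) gives $\sum_{k\notin I}\Pr(f_k<0)\le2m_0$. Applying (6) again, at most $2(10m_0+1)+2m_0\le m/2$ values are below $\delta$. Hence $W(f)\ge\delta/2$.

*Property 2.* Assume $\lambda<0$. Translation by $\rho\bar r/\sqrt n$ lowers $f_k$ by $\rho|\lambda|/\sqrt n$. By Lemma B.1 and monotonicity, it reduces the density at a covered point by a factor of at most $5$. The preceding count applies.

*Property 3.* With $w,\delta$ as in Property 1, consider the set of $w$-good points with $|f_k|<\delta/80$. Its translates by $-jhw/40$, for $j=1,\dots,40$, are disjoint. Each has at least one fifth of its probability, so the set has probability at most $1/8$. By (6), at most $2(K/8+1)+2m_0\le K/2$ indices have $|f_k|<\delta/80$.

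*Property 4.* The first component of $g$ is orthogonal to $\bar r$. Thus $y_k$, as a function of $d^k$, is constant on each line parallel to $\bar r$. Parametrize such a line by the slack $\sigma$, and put $\omega=\int_0^{y_k}q^k(\sigma)\,d\sigma$.

At an $\bar r$-good point with $\sigma\in[y_k,\tau]$, Lemma B.2 gives $y_kq^k(\sigma)\le5\omega$. These points contribute at most $5\omega$ to the integral of $(y_k/\tau)q^k$. Points with $\sigma<y_k$ contribute at most $\omega$. Integrating over lines gives
$$\mathbb E\big[(y_k/\tau)\mathbf 1\{d^k\text{ covered},\ \sigma_k\le\tau\}\big]\le6\Pr(\sigma_k<y_k)+1/K.$$
The two bounds in (6) now give the claim.

We used at most nine Chernoff bounds per ray. The total failure probability is at most $18K^{n+1}e^{-m_0}\le1/K$. ∎

*Proof of Theorem 3.3.* Write a feasible candidate as a nonnegative combination of feasible rays. The function $W$ is a minimum of linear functions, so it is positively homogeneous and superadditive. The left sides of (2) and (3) are positively homogeneous and subadditive. Properties 1 and 2 therefore extend to every feasible candidate, and in particular to every $u\in\mathcal R(\mathcal D)$. ∎

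We record two further consequences on the same event. First, $\sum_k|f_k|$ is linear on each sign cone, so every candidate satisfies
$$\|u^\perp\|\le\frac{160}{Kh}\sum_k|f_k|.\tag{7}$$
Second, under monotone selection, every feasible candidate with $u\ne0$ satisfies, for $\eta\le n^{-1/2}$,
$$\frac{W(f)}{\|u\|}\le\frac{\eta\rho}{4\Lambda}\quad\Longrightarrow\quad\|\bar u-\bar r\|_2\le\eta.\tag{8}$$
To see this, let $\vartheta$ be the angle between $\bar u$ and $\bar r$. Inequality (2) gives $\sin\vartheta\le\eta/2\le1/2$, and (3) gives $\cos\vartheta\ge-1/2$. The angle is therefore acute, and the distance is at most $\sqrt2\sin\vartheta$.

## D Proof of Theorem 3.4

**Lemma D.1.** A satisficer with $\alpha_k\le e^{-\ell}$ and $\ell\ge1$ satisfies
$$\Pr(\sigma_k>t)\le e^{-t/\tau_0}\quad(t\ge0),\qquad \tau_0=\frac{4Hd_{\max}}{\sqrt\ell}=\frac{4\kappa\rho}{\sqrt\ell}.$$

*Proof.* View $\sigma_k$ as a function of $z$. By (1), its partial derivatives are $d(s,a)\operatorname{Adv}^\pi_{\bar r}(s,a)$.

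Let $P^\pi$ be the transition operator on state–action pairs. The flow equation gives $\gamma d^\top P^\pi\le d^\top$. By Jensen's inequality, $\gamma P^\pi$ has norm at most $\sqrt\gamma$ on $L^2(d)$. Centering at each state does not increase that norm, so
$$\|\operatorname{Adv}^\pi_{\bar r}\|_{L^2(d)}\le\|Q^\pi_{\bar r}\|_{L^2(d)}\le\frac{\|\bar r\|_{L^2(d)}}{1-\sqrt\gamma}\le2H\sqrt{d_{\max}}.$$
Thus $\sigma_k$ is Lipschitz in $z$ with constant $D=2Hd_{\max}$.

Let $G$ be the standard Gaussian upper tail. We use the Bakry–Ledoux inequality [28]: if $\nu$ has density $e^{-\psi}$ with $\nabla^2\psi\succeq I$, and a Borel set has measure $G(x)$, then its Euclidean $y$-neighborhood has measure at least $G(x-y)$.

Write $\alpha_k=G(x)$, where $x>0$. The $t/D$-neighborhood of $\{\sigma_k>t\}$ lies in $\{\sigma_k\ge0\}$. Hence $\nu^k\{\sigma_k>t\}\le G(x+t/D)$.

The Gaussian hazard $\chi=-(\log G)'$ is increasing and satisfies $\chi(x)\ge\max\{x,\sqrt{2/\pi}\}$. Therefore $\ell\le\log2+x\chi(x)\le4\chi(x)^2$, and
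$$\Pr(\sigma_k>t)\le\frac{G(x+t/D)}{G(x)}\le e^{-\chi(x)t/D}\le e^{-t/\tau_0}.\qquad∎$$

*Proof of Theorem 3.4.* Put $t=8m\tau_0/K_0\le\tau_0$. Each of the $K_0$ demonstrators has $\sigma_k\le t$ with probability at least $t/(2\tau_0)=4m/K_0$. By (6), at least $m$ of them do, except with probability $e^{-m_0}\le1/K$. Since $r$ is feasible,
$$\frac{W(\hat r)}{\|\hat r\|}\le\frac{W(r)}{\|r\|}\le\frac{32m\kappa\rho}{K_0\sqrt\ell}.$$
Now apply (8). ∎

## E Proof of Theorem 3.5

Put $\tau=2\tau_0\log K$ and $t=50m\tau/K\le\tau$. The assumption on $\ell$ ensures $\tau\le h/640$. By Lemma D.1, all $\sigma_k\le\tau$ with probability at least $1-1/K$. We work on this event and that of Lemma C.1.

**The singular vector.** Comparing $f^0$ with $f^\star$ and applying Cauchy–Schwarz gives $\sum_k|f^0_k|\le K\tau$. By (7), $\|(u^0)^\perp\|\le1/4$. Since both signs are tried, we may assume that $\lambda_0:=\bar r^\top u^0\ge\sqrt{15}/4$.

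**The linear program.** Both programs are feasible because $\mathbf 1\in T$. They are bounded below and their feasible regions contain no line. Thus they have optimal vertices, each a positive multiple of a ray.

Write $f^+=f=(u,b)$ and $\lambda=u^\top\bar r$. The candidate $f^\star/\lambda_0$ is feasible for this program, so
$$\sum_kf_k\le\lambda_0^{-1}\sum_k\sigma_k\le K\tau/\lambda_0.\tag{9}$$
By (7), $\|u^\perp\|\le1/(4\lambda_0)$. The normalization
$$1=\lambda\lambda_0+\langle u^\perp,(u^0)^\perp\rangle$$
then shows that $\lambda>0$.

Put $g=f/\lambda-f^\star$, whose first component is $u^\perp/\lambda$. Combining (9), the normalization and (7) gives
$$\sum_kg_k\le\frac{\langle u^\perp,(u^0)^\perp\rangle}{\lambda\lambda_0}\sum_k\sigma_k\le K\tau\|u^\perp/\lambda\|\le\frac14\sum_k|g_k|.$$
Feasibility gives $(-g_k)_+\le\sigma_k\le\tau$. In the first case of Property 4 the count is therefore zero, and $\sum_k(-g_k)_+\le28m_0\tau$. Since $|g_k|=g_k+2(-g_k)_+$, we obtain
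$$\sum_k|g_k|\le75m_0\tau.$$

**The choice of sign.** Since $t=2400m_0\tau/K$, at least half the indices have $|g_k|\le t$. The second case of Property 4 gives
$$1200m_0\le24\,\#\{k:\sigma_k<t,\ |g_k|\le t\}+28m_0.$$
At least $m=48m_0$ indices thus have $f_k/\lambda<2t$. Consequently,
$$W(f)/\|u\|\le2t=\frac{800m\kappa\rho\log K}{K\sqrt\ell}.$$
The candidate returned in Step 3 is feasible, and its ratio is no larger. Applying (8) to it proves the theorem. ∎

## F Proof of Theorem 3.7(a)

By (1), changing the policy at one state changes its return by at most $\delta=L^2/|S|$. Under a habit, the states are independent. McDiarmid's bounded differences inequality and the third regularity condition give
$$\alpha_k\le e^{-\ell},\qquad\ell=2|S|/L^6.$$
We next show that conditioning on such a rare event preserves coverage.

**Lemma F.1.** In an $L$-regular instance, every log-odds coordinate of every demonstrator satisfies $\Pr(|z_i^k|>y)\le C_Le^{-y^2/4}$.

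*Proof.* Drop the index $k$ and write $F(z)=\operatorname{SubOpt}(r,d_z)$. By Definition 3.1, $\nu\{|z_i|>y\}\le C_Le^{-y^2/4}$. The marginal densities are also bounded below on each bounded interval, uniformly over habits.

Consider the Markov chain that picks a uniform state and redraws its log-odds from $\nu$. This chain preserves $\nu$. Let $\pi^\star$ be a deterministic optimal policy.

Suppose $F(z)>\epsilon\ge1/L$. By (1), the states with $\operatorname{Adv}_r^{\pi_z}(s,\pi^\star(s))\ge1/(2L)$ have $d^{\pi^\star}$-mass at least $1/(2L^2)$. They therefore form at least a $1/(2L^3)$ fraction of all states.

With probability at least $c_L$, the chain picks such a state and gives $\pi^\star(s)$ probability at least $1-1/(8L^2)$. The new action distribution then has mean advantage at least $1/(4L)$. By (1), $F$ falls by at least $1/(4L^2|S|)$.

From any point with $F\le\epsilon+\delta$, the chain thus reaches $\{F\le\epsilon\}$ within $j=\lceil4L^4\rceil$ steps with probability at least $c_L^j$. Started from $\nu$, it does so with probability at most $(j+1)\alpha$. Hence
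$$\nu\{F\le\epsilon+\delta\}\le C_L\alpha.$$

Finally, draw $z\sim\nu$ and obtain $z'$ by redrawing coordinate $i$. Then $z'\sim\nu$ is independent of $z_i$, and $F(z')\le F(z)+\delta$. Therefore
$$\nu\{|z_i|>y,\ F\le\epsilon\}\le\nu\{|z_i|>y\}\,\nu\{F\le\epsilon+\delta\}.$$
Dividing by $\alpha$ proves the claim. ∎

Since $K\le|S|^L$, a union bound shows that all $|z_i^k|\le C_L\sqrt{\log|S|}$ with probability at least $1-1/K$. The data are then covered with
$$d_{\min}=|S|^{-1}e^{-C_L\sqrt{\log|S|}},\qquad \kappa\le e^{C_L\sqrt{\log|S|}}.$$
For large $|S|$ and $K\ge\Xi|S|$, all conditions of Theorem 3.5 hold. It gives direction error
$$\eta\le e^{C_L\sqrt{\log|S|}}\sqrt{|S|}/K.$$

We have $\|r\|\le\sqrt{L|S|}$. On the event used in Appendix E, every true slack is at most $\|r\|\tau\le C_L\log K/|S|$. Thus every demonstrator is at least $1/(2L)$-suboptimal.

Put $r'=\|r\|\hat u/\|\hat u\|$. Since $\hat\pi$ is optimal for $r'$,
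$$\operatorname{SubOpt}(r,d^{\hat\pi})\le(\Pi r-r')^\top(d^{\pi^\star}-d^{\hat\pi})\le\|r\|\eta\sqrt{2d_{\max}}\le2L\eta.$$

The optimal action values of $\Pi r$ and $r'$ differ by at most $H\|r\|\eta$, and $\Pi r$ has the same advantages as $r$. If $2H\|r\|\eta<\Delta$, every action optimal for $r'$ is therefore optimal for $r$. Taking the constant in $\Xi$ large enough gives all the claims. ∎

## G Proofs of Theorem 3.7(b) and Proposition 3.8

**Construction.** Take actions $\{0,1\}$, $\gamma=1/2$, and uniform initial and transition distributions. Then $d(s)=1/|S|$ for every policy. Split $S=S_0\cup S_1$ with $N=|S_1|=\lfloor|S|/2\rfloor$.

For $\theta\in(0,1]$ and $\xi\in\{\pm1\}^{S_1}$, put $w_s=1$ on $S_0$ and $w_s=\theta\xi_s$ on $S_1$. Set $r(s,1)=(1+w_s)/2$ and $r(s,0)=(1-w_s)/2$. With $X_s=\tanh(z_s/2)$, define
$$Y=\sum_sw_sX_s=Y_0+\theta Y_1,\qquad Y_0=\sum_{S_0}X_s,\quad Y_1=\sum_{S_1}\xi_sX_s.$$
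Then
$$\operatorname{SubOpt}(r,d_z)=\epsilon-\frac Y{2|S|},\qquad\epsilon=\frac{\|w\|_1}{2|S|}\ge\frac14.$$
The number $\epsilon$ does not depend on $\xi$.

Let $\nu_0=N(0,1/2)^{\otimes S}$. For $\beta\in[0,1]$, give every demonstrator the habit proportional to $e^{-\beta Y}\nu_0$. Its potentials are $z^2+\beta w_s\tanh(z/2)$ up to constants, so it satisfies Definition 3.1 with $L=3$. A satisficer at level $\epsilon$ has law $P_\xi$, where
$$\frac{dP_\xi}{d\nu_0}=\frac{e^{-\beta Y}\mathbf 1\{Y\ge0\}}Z.\tag{10}$$

The derivative in $\beta$ of the habit's mean of $Y$ is $-\operatorname{Var}Y\le-c|S|$. The mean is zero at $\beta=0$, so it is at most $-c\beta|S|$. For $\beta=1$, the instance is therefore $L$-regular for every $L$ above an absolute constant. In general, Hoeffding's inequality gives $\alpha_k\le e^{-c_0\beta^2|S|}$ for an absolute $c_0\in(0,1]$.

**A testing bound.** Suppose there are a law $\nu'$ independent of $\xi$ and events $B_\xi$ such that $P_\xi\le R\nu'$ on $B_\xi$, with
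$$R^K\le2e^{N/16},\qquad KP_\xi(B_\xi^c)\le1/4.\tag{11}$$
Draw $\xi$ uniformly, and let $\hat\xi_s$ be the sign of $\hat\pi(1|s)-\hat\pi(0|s)$, breaking ties arbitrarily. If the data came from $\nu'$, Hoeffding's inequality would bound the probability of at most $N/4$ sign errors by $e^{-N/8}$.

Under the true law, this probability is at most $1/4+2e^{-N/16}\le1/2$ for large $|S|$. Each sign error costs at least $\theta/(2|S|)$. Thus, for some $\xi$, the learner is at least $\theta/20$-suboptimal with probability at least $1/2$. It remains to verify (11) in each case.

**Normalizing constants.** For independent, identically distributed variables with finite variance and bounded density, the density of the standardized sum converges uniformly to the Gaussian density [29]. Under $\nu_0$, the $X_s$ satisfy these conditions and have mean zero. For large $|S|$, the density of $Y_0$ is therefore at most $C/\sqrt{|S|}$ everywhere, and at least $c/\sqrt{|S|}$ on $[-2\sqrt{|S|},2\sqrt{|S|}]$.

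Let $\beta\ge|S|^{-1/2}$. Chebyshev's inequality gives $\nu_0\{|Y_1|\le\sqrt{|S|}\}\ge1/2$. Restricting to this event and to $Y\in[0,1/\beta]$ shows that
$$Z\ge\frac c{\beta\sqrt{|S|}}.\tag{12}$$

**Few demonstrators.** Take $\beta=\theta=1$, $\nu'=\nu_0$, and $B_\xi$ the whole space. By (10) and (12), we may take $R=C\sqrt{|S|}$. Then (11) holds for $K\le c|S|/\log|S|$, proving the first case of Theorem 3.7(b).

**Many demonstrators.** Let $K\ge|S|$ and $\beta\in[|S|^{-1/2},1]$. For a small absolute $c_1\in(0,1]$, put
$$t=\frac{c_1|S|}{\beta K},\qquad\theta=\frac t{\sqrt{3|S|\log K}},\qquad B_\xi=\{\theta|Y_1|\le t\}.$$
Then $t\le1/\beta\le\sqrt{|S|}$ and $\theta\le1$. Hoeffding's inequality gives $\nu_0(B_\xi^c)\le2K^{-3}$. By (10) and (12), $KP_\xi(B_\xi^c)\le CK^{-3/2}\le1/4$.

Define $Z_x=\mathbb E_{\nu_0}[e^{-\beta Y_0}\mathbf 1\{Y_0\ge x\}]$ and
$$\frac{d\nu'}{d\nu_0}=\frac{e^{-\beta Y_0}\mathbf 1\{Y_0\ge-t\}}{Z_{-t}}.$$
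The density bounds give $Z_t\ge c/(\beta\sqrt{|S|})$ and $Z_{-t}-Z_t\le Ct/\sqrt{|S|}$. Hence $Z_{-t}\le(1+C\beta t)Z_t$. Independence of $Y_0$ and $Y_1$ gives $Z\ge\nu_0(B_\xi)e^{-\beta t}Z_t$.

On $B_\xi$, the condition $Y\ge0$ implies $Y_0\ge-t$. We may therefore take
$$R=\frac{e^{2\beta t}(1+C\beta t)}{1-2K^{-3}}.$$
Then $R^K\le2e^{Cc_1|S|}$, so (11) holds for small $c_1$. The resulting lower bound is
$$\frac\theta{20}\ge\frac{c\sqrt{|S|}}{\beta K\sqrt{\log K}}.$$
Taking $\beta=1$ completes Theorem 3.7(b). Taking $\beta=\sqrt{\ell/(c_0|S|)}$ proves Proposition 3.8(a).

**Boltzmann selection.** Take $\beta=\theta=1$. The selection weight in Proposition 3.8(b) is proportional to $e^Y$ and cancels the habit's factor $e^{-Y}$. Every demonstrator has law $\nu_0$, regardless of $\xi$. The testing bound applies with $R=1$.

**Levels of limited accuracy.** Take $\beta=0$, $\theta=1$, and declared level $\epsilon+\delta$, where $\delta=\sqrt{2\log K/|S|}$. Under $\nu_0$, each of the events $Y>2|S|\delta$ and $Y<-2|S|\delta$ has probability at most $K^{-4}$.

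The satisficer's density relative to $\nu_0$ is therefore at most $R=(1-K^{-4})^{-1}$, and (11) holds with $B_\xi$ the whole space. With probability at least $1-2K^{-3}$, every slack is at most $2\delta$. This proves Proposition 3.8(c). ∎
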